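# The Exact Price of Suppressing Artifacts in Wavelet Shrinkage

Claude

*Autonomous unpublished manuscript*

Wavelet shrinkage rules tuned for mean squared error leave spurious fine-scale structure in the reconstruction, and the classical cure costs a power of $\log N$ in risk. We determine how much accuracy must be given up. We observe $N$ wavelet coefficients in Gaussian white noise of known level. A nonzero estimated coefficient is called an *artifact* if all true coefficients fewer than $b$ positions away, at the same level, are zero. Consider a Besov body with indices $p,q\ge1$ and smoothness $\alpha$, where $\bar s=\alpha-(1/p-1/2)_+>0$. Excluding artifacts, except with a probability $\eta\le1/2$ such that $\log(1/\eta)=o(\log N)$, multiplies the minimax risk by a factor of exact order $\max\{1,(\log^\alpha N/b^{\bar s})^{2/(2\alpha+1)}\}$. For $p<2$ and $\eta\to0$ we find the constrained minimax risk with its sharp constant, for every $b$. One randomized estimator attains it over all these bodies. If $b$ is a power of $\log N$ with exponent above $\alpha/\bar s$, a second estimator is asymptotically minimax on every interval at once, up to a remainder $N^{-1}\mathrm{polylog}\,N$. With high probability it is also no rougher on any interval, in any wavelet Besov norm, than the truth on a $b$-neighborhood of that interval. Finally, for $L^2$ Sobolev balls we solve a basis-free version with $K$ cells, when $K\log K$ is proportional to the effective dimension. Pinsker's bound survives up to an explicit critical ratio, and beyond it we give the constant that replaces Pinsker's.

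KEY WORDS: Besov bodies; Block thresholding; Familywise error; Majorization; Minimax risk; Pinsker's constant; Spatial adaptation; Visual quality.

## 1. INTRODUCTION

Consider $N=2^J$ equally spaced samples of a function $f$, with independent $N(0,\sigma^2)$ errors and $\sigma$ known. An orthogonal wavelet transform, divided by $\sqrt N$, turns the data into

$$y_{j,k}=\theta_{j,k}+\varepsilon z_{j,k},\qquad 0\le j<J,\quad 0\le k<2^j,\quad \varepsilon=\sigma/\sqrt N, \tag{1}$$

with $z_{j,k}$ iid $N(0,1)$. It turns average squared error into $\|\hat\theta-\theta\|^2$. We drop the one remaining coefficient, which can be estimated by itself at cost $\varepsilon^2$.

Donoho and Johnstone (1995) proved that their rule *SureShrink* attains the minimax rate over a wide range of Besov classes without being told the class. They also noticed that its reconstructions have wiggles where $f$ has none. In their Section 5.2 they argued, informally, that such wiggles are inseparable from the pursuit of small squared error. The remedy they offered was the threshold $\varepsilon\sqrt{2\log N}$, known as *VisuShrink*, which removes the wiggles and loses a logarithmic factor.

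This leaves a basic question. How much spurious structure does an optimal reconstruction need, and what does it cost to allow less?

We measure spurious structure by its distance from real structure. Fix an integer $b\ge1$. The index $(j,k)$ carries an *artifact* if

$$\hat\theta_{j,k}\ne0\quad\text{although}\quad\theta_{j,k'}=0\ \text{ whenever } |k'-k|<b. \tag{2}$$

An estimator, possibly randomized, is *$(b,\eta)$-clean* if, for every $\theta$, the probability of having any artifact is at most $\eta$. For compactly supported wavelets this has a direct meaning. On a stretch where $f$ is a low-order polynomial, the reconstruction contains no wavelet lying more than about $b$ of its own widths from the ends of the stretch.

We study the minimax risk $R_b$ among clean estimators and compare it with the unconstrained minimax risk $R$. Throughout, we assume $\log(1/\eta)=o(\log N)$. There are four results.

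1. *The order of the price.* Over a Besov body, $R_b/R$ is of exact order $\max\{1,(\log^\alpha N/b^{\bar s})^{2/(2\alpha+1)}\}$, provided that $\eta$ stays away from 1 (Theorem 1). The critical radius is thus $(\log N)^{\alpha/\bar s}$. It is $\log N$ for Hölder and $L^2$ Sobolev smoothness, and $\log^2N$ for bounded variation.

2. *The sharp constant.* For $p<2$, where nonlinear methods are needed, and $\eta\to0$, we identify $R_b$ up to a factor $1+o(1)$ for every $b$ (Theorem 2). An estimator that we call *GateShrink* attains it adaptively.

3. *Above the critical radius.* When $b$ is any higher power of $\log N$, a much stronger guarantee has no first-order cost. One estimator, *TrimShrink*, adapts to the smoothness of $f$ on every interval at once, both in risk and in wavelet measures of roughness (Theorem 3).

4. *A phase transition for Pinsker's bound.* Over $L^2$ Sobolev balls, require the estimate to be a polynomial on each of $K$ cells on which $f$ is one. When $K\log K$ is proportional to the effective dimension and $\eta\to0$, we compute the minimax constant. It equals Pinsker's exactly when the ratio is at most an explicit number (Theorem 5).

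So the informal argument of Donoho and Johnstone is correct within a polylogarithmic distance of true detail, and not beyond. The lower bounds apply to all estimators. They show, for example, that the logarithmic losses of *VisuShrink* and of Cai's (1999) *BlockJS* are forced by how clean these rules are.

Section 2 describes the estimators, and Section 3 states the wavelet results. Section 4 treats Pinsker's bound, and Section 5 discusses earlier work. Proofs are in the Appendix.

## 2. GATESHRINK AND TRIMSHRINK

Both procedures start from a pilot estimate and check it locally against independent data. Cut each level into consecutive *blocks* of $b$ indices, the last of which may be shorter. Put $\beta=1/\log J$, and take $J\ge8$.

### 2.1 Three Copies of the Data

Let $\delta\in[\beta,1]$ and $\nu=2(1+1/\delta)\le4/\delta$. Using auxiliary Gaussian noise, we generate independent vectors $y',y'',y'''$ with mean $\theta$ and coordinate variances

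$$(1+\delta)\varepsilon^2,\qquad \nu\varepsilon^2,\qquad \nu\varepsilon^2 .$$

This is possible because the three precisions add to $\varepsilon^{-2}$. One draws the copies from their conditional law given that their precision-weighted mean is $y$, and that law does not involve $\theta$.

### 2.2 The Pilot

Let $r_d(p,\rho)$ be the minimax risk, at noise level $\varepsilon$, over the $\ell_p$ ball of radius $\rho$ in $\mathbb R^d$. At each level we form a library of candidates from $y'$. Besides $y'$ itself, it has one member for each choice of

- a set $D$ of consecutive indices;
- a value $1/p\in[0,1]$ that is a multiple of $1/\lceil J/\delta\rceil$;
- a radius $\rho=(1+\delta)^i\varepsilon/N\le N$, with $i=0,1,\dots$.

On $D$ this member is a minimax estimator for the $\ell_p$ ball of radius $\rho$, at the noise level of $y'$. Off $D$ it equals $y'$. For large $N$ there are at most $N^3$ members.

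To *select* on a set of indices is to choose the member closest to $y''$ on that set.

### 2.3 Two Gates

Given a pilot $g$ computed from $y'$ and $y''$, we make two tests on each block $B$ of level $j$. Let

$$\kappa_j=\log\frac{2^{j+1}J}{\eta},\qquad \tau^2=\frac{2\log(b/\beta)}{1-\beta},\qquad u_j=\frac{2(\kappa_j+1)}{1-\beta}.$$

The first gate opens if

$$\langle y'''_B,g_B\rangle>\varepsilon\sqrt{2\nu\kappa_j}\,\|g_B\|. \tag{3}$$

The second opens if

$$\sum_{i\in B}\big(y_i^2/\varepsilon^2-\tau^2\big)_+>u_j. \tag{4}$$

The first asks whether the pilot points toward a real signal, so its power does not deteriorate as the block grows. The second detects a few large coefficients at the sharp energy $2\kappa_j\varepsilon^2$.

*Definition 1.* Take $\delta=\max\{\beta,\min(1,\sqrt{J/b})\}$, and obtain $g$ by selecting on each whole level. *GateShrink* sets $\hat\theta_B=g_B$ if either gate opens, and $\hat\theta_B=0$ otherwise.

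### 2.4 Trimming

A gate only decides whether a block is empty. We can also certify the sizes of its coefficients. Write $\|u\|_{(k)}$ for the sum of the $k$ largest $|u_i|$.

Number the indices of a block $1,\dots,d$ so that $|g_1|\ge\dots\ge|g_d|$. Let $e_i=\pm1$ be the sign of $g_i$, with $e_i=1$ if $g_i=0$. Put

$$T_k=\sum_{i\le k}e_iy'''_i-\zeta\sqrt k,\qquad 0\le k\le d,\qquad \zeta=\varepsilon\sqrt{8\nu\log N}.$$

Each $T_k$ is a lower confidence bound for $\|\theta_B\|_{(k)}$. Let $\bar T$ be the least nondecreasing concave majorant of $T$, and let

$$Q=\{u\in\mathbb R^d:\ \|u\|_{(k)}\le\bar T_k\ \text{ for }1\le k\le d\}.$$

*Definition 2.* Take $\delta=\beta$, and obtain $g$ by selecting on each block separately. *TrimShrink* sets $\hat\theta_B$ equal to the Euclidean projection of $g_B$ onto $Q$.

Neither procedure uses any knowledge of a smoothness class.

## 3. MAIN RESULTS

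Fix $p,q\in[1,\infty]$, $C>0$, and $\alpha>(1/p-1/2)_+$. Put $s=\alpha+1/2-1/p$ and $\bar s=\min(\alpha,s)$. The Besov body is

$$\Theta=\{\theta:\|\theta\|_{s,p,q}\le C\},\qquad \|\theta\|_{s,p,q}=\Big(\sum_j2^{jsq}\|\theta_j\|_p^q\Big)^{1/q},$$

where $\theta_j$ is level $j$ of $\theta$, with the usual change for $q=\infty$. Its effective dimension is $n=(C/\varepsilon)^{2/(2\alpha+1)}$. The minimax risk satisfies $R\asymp\varepsilon^2n$ (Donoho and Johnstone 1998). Define

$$R_b=\inf_{\hat\theta\ (b,\eta)\text{-clean}}\ \sup_{\theta\in\Theta}E\|\hat\theta-\theta\|^2,\qquad x=\Big(\frac{\log^\alpha N}{b^{\bar s}}\Big)^{2/(2\alpha+1)}.$$

Both $b$ and $\eta$ may depend on $N$. Limits are taken as $N\to\infty$, and $\sim$ means that the ratio tends to 1.

**Theorem 1.** Suppose that $\limsup\eta<1$ and $\log(1/\eta)=o(\log N)$. Then, for every sequence $b$,

$$R_b\asymp\varepsilon^2n\,\max(1,x).$$

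*GateShrink* is $(b,\eta)$-clean and attains this order. If $x\to0$, its maximum risk over $\Theta$ is $\sim R$.

As an example, use the Haar basis. A ball of bounded variation lies between two bodies with $\alpha=p=1$. Its constrained minimax risk is therefore of order

$$N^{-2/3}\max\{1,(b^{-1}\log^2N)^{1/3}\}.$$

For the sharp constant, let $\lambda=\varepsilon\sqrt{2\log n}$ and define

$$R_j(\rho)=r_{2^j}(p,\rho),\qquad H_j(\rho)=\min\{2^j\lambda^2/b,\ \rho^p\lambda^{2-p}\}.$$

The quantity $H_j$ is the energy that can be hidden at level $j$, in spikes of height $\lambda$ placed $b$ apart. Let $\mathcal A$ be the set of nonnegative sequences $(\rho_j)$ with $\|(2^{js}\rho_j)_j\|_q\le C$.

**Theorem 2.** Suppose that $p<2$, $\eta\to0$, and $\log(1/\eta)=o(\log N)$. Then, for every sequence $b$,

$$R_b\sim V:=\sup_{(\rho_j)\in\mathcal A}\sum_j\{R_j(\rho_j)+H_j(\rho_j)\}, \tag{5}$$

and the maximum risk of *GateShrink* over $\Theta$ is $\sim V$.

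Without the terms $H_j$, the supremum in (5) is $\sim R$. Thus nature divides its budget between the classical least favorable signals and isolated spikes that a clean estimator dare not report. The lower bound is unchanged if artifacts of size $o(\lambda)$ are forgiven.

**Corollary.** Under the conditions of Theorem 2, suppose also that $\alpha>1/2$. Then $R_b\sim R$ if and only if $b/(\log N)^{\alpha/s}\to\infty$.

### 3.1 Adaptation on Every Interval

Cleanliness speaks only about exact zeros. Slightly above the critical radius, we can control all the sizes of the coefficients as well.

For an interval $I\subset[0,1]$, let $D(I)=\{(j,k):k2^{-j}\in I\}$. Let $D^+(I)$ consist of the indices fewer than $b$ positions from $D(I)$ at the same level. Write

$$\Theta(I)=\{\theta:\|\theta1_{D(I)}\|_{s,p,q}\le C\}.$$

This class places no restriction on $\theta$ outside $D(I)$. Let $R(I)$ be the minimax risk for estimating $\theta1_{D(I)}$ over $\Theta(I)$.

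**Theorem 3.** Fix $\ell>1$, and let $\hat\theta$ be *TrimShrink* with $b=\lceil J^\ell\rceil$.

(a) For every $\theta$, with probability at least $1-1/N$,

$$\|\hat\theta1_{D(I)}\|_{s',p',q'}\le\|\theta1_{D^+(I)}\|_{s',p',q'}$$

simultaneously for all intervals $I$, all $s'\in\mathbb R$, and all $p',q'\in[1,\infty]$.

(b) If $\alpha/\bar s<\ell$, then, uniformly in $I$,

$$\sup_{\theta\in\Theta(I)}E\|(\hat\theta-\theta)1_{D(I)}\|^2\le(1+o(1))R(I)+O(\varepsilon^2J^{\ell+1}).$$

In words, on any piece of the domain the estimator does asymptotically as well as one told both the piece and its smoothness, apart from the displayed remainder. The choice $\ell=3$ covers every body with $\alpha\ge1/p$. *TrimShrink* is clean, so Theorem 1 shows that (b) fails when $\ell<\alpha/\bar s$.

### 3.2 Estimation on a Single Block

The upper bounds rest on two oracle inequalities, valid for any pilot. From here on, $c$ denotes a positive constant that depends only on the fixed parameters and may change from line to line.

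**Theorem 4.** Let $g$ be any pilot computed from $y'$ and $y''$, and let $B$ be a block at level $j$.

(a) The gated estimator is $(b,\eta)$-clean. Its excess risk $E\|\hat\theta_B-\theta_B\|^2-E\|g_B-\theta_B\|^2$ is at most each of

$$\|\theta_B\|^2,\qquad \nu(2\kappa_j+1)\varepsilon^2,\qquad \frac{(u_j+1)\varepsilon^2}{(1-\beta)^2}+\sum_{i\in B}\theta_i^2\,1\{|\theta_i|\le\tau\varepsilon/\beta\}. \tag{6}$$

(b) With probability at least $1-1/N$, the trimmed estimator satisfies $\|\hat\theta_B\|_{(k)}\le\|\theta_B\|_{(k)}$ for all blocks and all $k$. For large $N$,

$$E\|\hat\theta_B-\theta_B\|^2\le\min\Big\{E\|g_B-\theta_B\|^2+\frac{c\,\varepsilon^2J\log(eb)}{\delta},\ \ 8\|\theta_B\|^2+\frac{\varepsilon^2}{N}\Big\}. \tag{7}$$

## 4. COMPARISON WITH PINSKER'S BOUND

The same question can be asked without wavelets. Observe $dY=f\,dt+\varepsilon\,dW$ on $[0,1]$. For an integer $m\ge1$, consider the ball $\int(f^{(m)})^2\le C^2$, and put $n=(C/\varepsilon)^{2/(2m+1)}$. By Pinsker's (1980) theorem, the minimax integrated squared error is $\sim P_m\varepsilon^2n$, where

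$$P_m=(2m+1)^{1/(2m+1)}\Big(\frac{m}{\pi(m+1)}\Big)^{2m/(2m+1)}.$$

Divide $[0,1]$ into $K$ equal cells. Require that, for every $f\in L^2$ and with probability at least $1-\eta$, the estimate be a polynomial of degree less than $m$ on every cell on which $f$ is one. Let $R^K$ be the minimax risk over the ball under this requirement.

With $w(v)=1-v^{2m}$, define

$$A_m=\frac{2m^2}{(m+1)(2m+1)},\qquad G(a)=\int_0^1\{-\log(1-aw(v))-aw(v)\}\,dv,$$

$$U(\Omega,t)=\inf_{0<a<1}\frac{2t+\Omega G(a)/\pi}{a},$$

$$\Phi_m(t)=\inf_{\Omega>0}\Big[\Omega^{-2m}+\max\Big\{\frac{\Omega A_m}{\pi},\,U(\Omega,t)\Big\}\Big].$$

**Theorem 5.** Let $\varepsilon\to0$ with $K\log K/n\to t\in(0,\infty)$, $\eta\to0$, and $\log(1/\eta)=o(\log n)$. Then

$$R^K\sim\Phi_m(t)\,\varepsilon^2n.$$

Moreover, $\Phi_m(t)=P_m$ if $t\le\Gamma_mP_m$, and $\Phi_m(t)>P_m$ otherwise, where

$$\Gamma_m=\frac{m+1}{2m}\max_{0\le a\le1}\{aA_m-G(a)\}.$$

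Numerically, $\Gamma_1\approx.077$ and $\Gamma_2\approx.104$. For $m=1$, then, flat cells can be kept exactly flat at no first-order cost until $\varepsilon^2K\log K$ reaches about 7.7% of the Pinsker risk.

Beyond that point the least favorable prior changes character. In some or all of the cells it uses a Gaussian texture whose likelihood ratio against zero is just below $K$. A clean estimator must discard such a texture entirely.

## 5. DISCUSSION

### 5.1 Existing Shrinkage Rules

*SureShrink* never uses a threshold above $\varepsilon\sqrt{2\log2^j}$ at level $j$. Pure noise exceeds this value with probability of order $j^{-1/2}$, independently across levels. Hence at $\theta=0$ it has an artifact with probability tending to 1, whatever $b$ is.

*VisuShrink* is clean with $b=1$. Theorem 1 shows that its logarithmic factor $(\log N)^{2\alpha/(2\alpha+1)}$ is the smallest possible for such a rule.

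*BlockJS* is clean with $b$ of order $\log N$. Cai (1999) showed that it is rate optimal for $p\ge2$, and bounded its loss for $p<2$ by a factor $(\log N)^{(2/p-1)/(2\alpha+1)}$. This is exactly the value of $x$ at $b=\log N$. No estimator that is equally clean can improve on it.

### 5.2 Computation and Scope

The gates take $O(N)$ operations, and trimming takes $O(N\log(2b))$ by pooling adjacent violators. The library of Section 2.2 is a theoretical device, needed only for sharp constants. Gating *SureShrink* with $\delta=1$ takes $O(N\log N)$ operations in all. By Theorem 4(a) and Lemma 2 below, it attains the order in Theorem 1 wherever *SureShrink* is rate optimal.

All our optimality statements are asymptotic, and we report no simulations. For $p\ge2$ and $b=O(\log N)$ we obtain the order of $R_b$ but not its constant. The estimator used for Theorem 5 depends on $m$ and $C$.

### 5.3 Other Literature

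- Donoho (1995) showed that soft thresholding at the universal level is, with high probability, as smooth as the truth, at a logarithmic cost in risk. Davies and Kovac (2001) and the multiscale methods surveyed by Haltmeier, Li, and Munk (2021) obtain related guarantees by minimizing roughness over a confidence set.
- Block thresholding was developed by Hall, Kerkyacharian, and Picard (1998) and Cai (1999). Cai and Low (2005) found the rates of adaptation for risk on shrinking neighborhoods, and Cai (2008) showed that adaptation requires pooling information across coefficients. Their constraints are on risk, whereas ours is on false structure.
- Song and Cheng (2023) studied the false discoveries of rate-minimax estimators of sparse vectors, which corresponds to $b=1$.
- Zhang (2005) obtained exact adaptive minimaxity over Besov bodies, with no constraint on artifacts.
- Several of our tools are borrowed. Splitting the noise in order to select among estimators follows Nemirovski (2000). The statistic (4) is a variant of the thresholding tests of Fan (1996). The projection onto $Q$ is the one used for the sorted $\ell_1$ penalty by Bogdan et al. (2015). The weighted quadratic test behind Theorem 5 is of the kind used in minimax detection (Ingster and Suslina 2003).

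To our knowledge, the constrained minimax risks in Theorems 1, 2, and 5 have not been determined before, apart from the order of the logarithmic loss at $b=1$.

## 6. CONCLUSION

Visual quality and mean squared error have usually been treated as separate goals, served by separate thresholds. Once visual quality is expressed as the constraint (2), the two are linked by an explicit trade-off. An optimal reconstruction must be allowed to place false detail near true detail. On the logarithmic scale, the distance that it needs is $(\log N)^{\alpha/\bar s}$ wavelet widths. Beyond that distance, false detail can be excluded at no first-order cost.

## APPENDIX: PROOFS

We collect four lemmas, then prove Theorem 4, and then turn to the main results.

### Preparatory Lemmas

**Lemma 1.** Let $N$ be large.

(a) If $D$ is a set of $d$ consecutive indices at one level and $\|\theta_D\|_p\le\rho\le N/2$, then some library member $g$ has

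$$E\|g_D-\theta_D\|^2\le(1+c\delta)\,r_d(p,\rho)+\varepsilon^2.$$

(b) If $\hat g$ is selected on a set $A$, then, for every member $g$,

$$E\|\hat g_A-\theta_A\|^2\le(1+\delta)E\|g_A-\theta_A\|^2+c\varepsilon^2J/\delta^2.$$

*Proof.* (a) Multiplying either the radius or the noise level by $a\ge1$ multiplies the minimax risk of a ball by at most $a^2$. This follows from scaling, since the risk increases in both arguments.

Round $1/p$ down and $\rho$ up to the grid, obtaining $p_1$ and $\rho_1$. The resulting ball contains $\theta_D$, and it lies in the $\ell_p$ ball of radius $2^\delta\rho_1$. If $\rho\ge\varepsilon/N$, then $\rho_1\le(1+\delta)\rho$ and the claim follows. Otherwise every point of the ball has squared length at most $\varepsilon^2$, which bounds its minimax risk.

(b) Restrict all vectors to $A$. Let $Z$ be the maximum of $|\langle y''-\theta,\tilde g-g\rangle|/\|\tilde g-g\|$ over members $\tilde g\ne g$. Conditioning on $y'$ gives $EZ^2\le c\nu\varepsilon^2J$. By the definition of $\hat g$,

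$$\|\hat g-\theta\|^2\le\|g-\theta\|^2+2Z(\|\hat g-\theta\|+\|g-\theta\|).$$

Hence $\|\hat g-\theta\|\le\|g-\theta\|+2Z$. Square and take expectations. ∎

Minimax risks add over products of balls, so $\sum_jR_j(\rho_j)\le R$ for $(\rho_j)\in\mathcal A$. By Lemma 1, the levelwise pilot satisfies, for $\theta\in\Theta$,

$$E\|g-\theta\|^2\le(1+c\delta)\sum_jR_j(\|\theta_j\|_p)+c\varepsilon^2J^2/\delta^2. \tag{A.1}$$

The last term is $o(R)$. Taking $\delta=\beta$ shows that

$$\sup_{\mathcal A}\sum_jR_j(\rho_j)\sim R. \tag{A.2}$$

**Lemma 2.** Let $\theta\in\Theta(I)$, $L\ge1$, and $n_I=|I|\,(C|I|^{-1/p}/\varepsilon)^{2/(2\alpha+1)}$. Then

$$\sum_B\min\{\|\theta_{B\cap D(I)}\|^2,L\varepsilon^2\}\le c\varepsilon^2\Big[JL+\min\Big\{n_I\Big(\frac{L^\alpha}{b^{\bar s}}\Big)^{2/(2\alpha+1)},\ \frac{N|I|L}{b}\Big\}\Big].$$

*Proof.* A level with $2^j|I|<1$ contributes at most $L\varepsilon^2$. At any other level, write $2^j|I|=n_Iz$. There $D(I)$ has at most $2n_Iz$ indices and meets at most $n_Iz/b+2$ blocks. The level therefore contributes at most $\varepsilon^2(n_IzL/b+2L)$.

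There is also a bound that decreases in $z$. For $p\le2$,

$$\min\{\|u\|^2,L\varepsilon^2\}\le\|u\|_p^p\,(L\varepsilon^2)^{1-p/2}, \tag{A.3}$$

which gives $\varepsilon^2n_Iz^{-sp}L^{1-p/2}$ for the level. For $p>2$, Hölder's inequality gives $2\varepsilon^2n_Iz^{-2\alpha}$.

Summing the two geometric series on either side of their crossing gives the first term of the minimum. Summing the increasing bound alone gives the second. ∎

The next lemma drives all the lower bounds.

**Lemma 3.** Consider $k$ independent experiments. Each is *empty* with probability $\gamma$ and *occupied* otherwise. Let $\Lambda_i$ be the likelihood ratio of occupied against empty in the $i$th. Let $\mathcal S\subset\{1,\dots,k\}$ be chosen from the data and any independent information. Suppose that $\mathcal S$ contains an empty experiment with probability at most $\eta$. Then, for $M\ge1$ and $u>0$,

$$P\big(\#\{i\in\mathcal S:\Lambda_i\le M\}\ge u\big)\le\eta+e^{-\gamma u/M}.$$

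*Proof.* Given the data, the experiments are empty independently, with probabilities $\gamma/(\gamma+(1-\gamma)\Lambda_i)$. This is at least $\gamma/M$ when $\Lambda_i\le M$. On the displayed event, the conditional probability that $\mathcal S$ contains no empty experiment is therefore at most $e^{-\gamma u/M}$. ∎

**Lemma 4.** Fix $\gamma\in(0,1)$. At one level, take $k\ge n/J^4$ sets of indices at mutual distance at least $b$. Let $v_i$ be supported on the $i$th set, with $\|v_i\|=(1-\gamma)\lambda$. Give this level the prior $\sum_i\chi_iv_i$, where the $\chi_i$ are iid Bernoulli$(1-\gamma)$ and independent of the other levels. Then every $(b,\eta)$-clean estimator has expected loss at this level at least

$$(1-\gamma-\eta-o(1))(1-\gamma)^2k\lambda^2,$$

where the $o(1)$ does not depend on the level, the sets, or the estimator.

*Proof.* Let $\mathcal S$ list the sets on which $\hat\theta$ is not identically zero. If $i\in\mathcal S$ and $\chi_i=0$, there is an artifact, so Lemma 3 applies.

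Given $\chi_i=1$, the variable $\log\Lambda_i$ is normal, with mean $(1-\gamma)^2\log n$ and variance twice the mean. Hence it exceeds $(1-\gamma)\log n$ with probability $o(1)$.

Take $M=n^{1-\gamma}$ and $u=n^{1-\gamma/2}=o(k)$. The expected number of occupied sets outside $\mathcal S$ is at least

$$k(1-\gamma-o(1))-u-k(\eta+e^{-\gamma u/M}).$$

Each such set contributes $\|v_i\|^2$ to the loss. ∎

When the sets are single indices, we may instead let $\mathcal S$ list those where $|\hat\theta|$ exceeds a given tolerance $o(\lambda)$. The bound is unchanged, which justifies the remark after Theorem 2.

### Proof of Theorem 4(a)

Suppose that $\theta_B=0$. Conditionally on $g$, the first gate opens with probability at most $e^{-\kappa_j}$. For the second gate,

$$Ee^{(1-\beta)(z^2-\tau^2)_+/2}\le1+e^{-(1-\beta)\tau^2/2}\beta^{-1/2}\le1+1/b.$$

By Markov's inequality it opens with probability at most $e\cdot e^{-(1-\beta)u_j/2}=e^{-\kappa_j}$. An artifact requires a gate to open on a block with $\theta_B=0$. Since $\sum_j2^j\cdot2e^{-\kappa_j}=\eta$, the estimator is clean.

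The excess loss is $\|\theta_B\|^2-\|g_B-\theta_B\|^2$ if both gates are closed, and zero otherwise. This gives the first bound in (6). For the other two we use the fact that, for $a,v\ge0$ and $Z\sim N(0,1)$,

$$v^2P(v+Z\le a)\le E(a-Z)^2=a^2+1. \tag{A.4}$$

If $g_B=0$ there is no excess. Otherwise let $v=\langle\theta_B,g_B\rangle/\|g_B\|$. With closed gates, the excess is $2v\|g_B\|-\|g_B\|^2\le v_+^2$. The first gate is closed when $v+\sqrt\nu\,\varepsilon Z\le\varepsilon\sqrt{2\nu\kappa_j}$, where $Z$ is standard normal given $g$. Then (A.4) gives the second bound.

For the third, let $A=\{i\in B:|\theta_i|>\tau\varepsilon/\beta\}$ and $v=\|\theta_A\|/\varepsilon$. We may assume $v>0$. Note that $\tau^2|A|\le\beta^2v^2$. If the second gate is closed, then

$$v+Z=\frac{\langle y_A,\theta_A\rangle}{\varepsilon\|\theta_A\|}\le\frac{\|y_A\|}{\varepsilon}\le\sqrt{u_j+\tau^2|A|}\le\sqrt{u_j}+\beta v,$$

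with $Z$ standard normal. By (A.4), $v^2$ times the probability of this event is at most $(u_j+1)/(1-\beta)^2$. Adding the energy of $\theta_B$ outside $A$ completes the proof. ∎

### Proof of Theorem 4(b)

Condition on $g$, restrict all vectors to $B$, and put

$$Z=\max_{k\le d}k^{-1/2}\Big|\sum_{i\le k}e_i(y'''_i-\theta_i)\Big|.$$

For $a\ge0$,

$$P(Z>\zeta+a)\le2dN^{-4}e^{-a^2/(2\nu\varepsilon^2)}. \tag{A.5}$$

We have $T_k\le\|\theta\|_{(k)}+(Z-\zeta)_+\sqrt k$. The right side is nondecreasing and concave in $k$, so it also bounds $\bar T_k$, and hence $\|\hat\theta\|_{(k)}$. Summing (A.5) over blocks with $a=0$ proves the first assertion.

Recall that if $\|u\|_{(k)}\le\|u'\|_{(k)}$ for all $k$, then $\|u\|_p\le\|u'\|_p$ for all $p\ge1$. Also, $\sum_{k\le d}(\sqrt k-\sqrt{k-1})^2\le\log(ed)$. It follows that

$$\|\hat\theta\|\le\|\theta\|+(Z-\zeta)_+\sqrt{\log(ed)}.$$

With (A.5), this gives the second bound in (7).

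For the first bound, let $v=g-\hat\theta$. The map from a point to its residual after projection onto $Q$ is a monotone operator, and it commutes with signed permutations. Comparing $g$ with its images under sign changes and transpositions gives

$$e_1v_1\ge\dots\ge e_dv_d\ge0.$$

Put $a_k=e_kv_k-e_{k+1}v_{k+1}\ge0$, with $v_{d+1}=0$. Summation by parts gives

$$\langle v,\theta\rangle=\sum_ka_k\sum_{i\le k}e_i\theta_i\le\sum_ka_k\bar T_k+(\zeta+Z)\sum_ka_k\sqrt k.$$

The first sum on the right is $\langle v,u\rangle$, where $u_i=e_i(\bar T_i-\bar T_{i-1})$. Since $u\in Q$, it is at most $\langle v,\hat\theta\rangle$. The second sum is at most $\|v\|\sqrt{\log(ed)}$. Therefore

$$\|\hat\theta-\theta\|^2=\|g-\theta\|^2-\|v\|^2+2\langle v,\theta-\hat\theta\rangle\le\|g-\theta\|^2+(\zeta+Z)^2\log(ed).$$

Take expectations, using (A.5). ∎

### Proof of Theorem 2

Let $j_b$ be the real solution of $2^j\lambda^2/b=(C2^{-js})^p\lambda^{2-p}$, and let $h$ be the common value. Then $h\asymp\varepsilon^2nx$, and on $\mathcal A$,

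$$H_j(\rho_j)\le h\min\{2^{j-j_b},\,2^{-sp(j-j_b)}\}. \tag{A.6}$$

Put $\ell_0=1+\alpha/s$. If $b\le J^{\ell_0}$, then $j_b=\log_2n+O(\log J)$. Placing the whole budget at level $\lfloor j_b\rfloor$ then gives $V\ge h/2$. If $b>J^{\ell_0}$, then $h=o(R)$. With (A.2), in both cases

$$V\asymp R+h\asymp\varepsilon^2n\max(1,x). \tag{A.7}$$

By passing to subsequences, we may assume that one of these two cases holds throughout. We may also assume that $b/J$ is bounded or tends to infinity. If it is bounded, then $x\to\infty$ because $\alpha>s$, and so $R=o(V)$. If it tends to infinity, then $\delta\to0$. Either way $\delta R=o(V)$.

*Upper bound.* Let $\theta\in\Theta$ and $\rho_j=\|\theta_j\|_p$. By (A.1), the pilot has risk at most $\sum_jR_j(\rho_j)+o(V)$. It remains to bound the total excess in (6). The second bound there is at most $L\varepsilon^2$, with $L=cJ\log J$.

If $b>J^{\ell_0}$, Lemma 2 with $I=[0,1]$ shows that the excess is $o(R)$.

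Now let $b\le J^{\ell_0}$, and put $\omega=\sqrt{\log J}$. Thus $2^\omega$ exceeds every power of $\log J$ and is $J^{o(1)}$. We treat three ranges of levels.

- For $j<j_b-\omega$, counting blocks bounds the excess by $c(\log J)2^{-\omega}h+JL\varepsilon^2=o(V)$.
- For $j>j_b+\omega$, inequality (A.3) bounds it by $c(\log J)2^{-sp\omega}h=o(V)$.
- For $|j-j_b|\le\omega$, we use the first and third bounds in (6).

In the last range $\kappa_j\sim\log n$ uniformly, so $(u_j+1)\varepsilon^2/(1-\beta)^2\sim\lambda^2$. Counting blocks and using (A.3), the excess at level $j$ is at most

$$(1+o(1))\{H_j(\rho_j)+\lambda^2\}+\rho_j^p(\tau\varepsilon/\beta)^{2-p}.$$

Here $\tau/\beta=O(\log^{3/2}J)$. Since $p<2$, the last terms sum to at most

$$ch\,2^{sp\omega}(\log^3J/J)^{1-p/2}=o(V).$$

So the risk is at most $(1+o(1))V$, uniformly on $\Theta$. This part did not use $\eta\to0$.

*Lower bound.* Fix $(\rho_j)\in\mathcal A$ and $\gamma\in(0,1)$, and abbreviate $R_j=R_j(\rho_j)$ and $H_j=H_j(\rho_j)$. Call level $j$ *hidden* if $H_j\ge\max(R_j,\varepsilon^2n/J^2)$.

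At a hidden level, use the prior of Lemma 4 with $k_j=\lfloor H_j/\lambda^2\rfloor$ single indices spaced $b$ apart. This is possible because $k_j\le2^j/b$. The prior lies in the $\ell_p$ ball of radius $\rho_j$ because $k_j\lambda^p\le\rho_j^p$. Also, $k_j\ge n/J^4$ for large $N$.

At each other level, use a least favorable prior for the ball of radius $\rho_j$. Take the levels independent. The whole prior is supported in $\Theta$. Applying Lemma 4 and then letting $\gamma\to0$ gives, uniformly on $\mathcal A$,

$$R_b\ge(1-o(1))\sum_j\max(R_j,H_j)-\varepsilon^2n/J.$$

It remains to show that $\sum_j\min(R_j,H_j)=o(V)$ uniformly. If $b/J$ is bounded, the sum is at most $R=o(V)$.

Otherwise choose $\omega'\to\infty$ with $2^{\omega'}J/b\to0$. The $H_j$ with $j\le\log_2n+\omega'$ sum to $O(2^{\omega'}\varepsilon^2nJ/b)=o(R)$.

For the higher levels, recall that soft thresholding at $a$, in unit noise, has risk at most $e^{-a^2/2}+\min(\mu^2,1+a^2)$ at mean $\mu$ (Donoho and Johnstone 1994). At $j=\log_2n+i$, take $a^2=4i\log2$. This gives

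$$R_j\le\varepsilon^2n\{2^{-i}+2^{-spi}(1+3i)\}.$$

The sum over $i>\omega'$ is $o(R)$. ∎

### Proof of Theorem 1

*Upper bound.* For $p<2$, both assertions about the risk follow from the upper bound just proved, together with (A.2), (A.6), and (A.7).

For $p\ge2$, combine (A.1), (6), and Lemma 2 with $L=cJ/\delta$. The risk is at most

$$(1+c\delta)R+c\varepsilon^2n\{J/(\delta b)\}^{2\alpha/(2\alpha+1)}+o(R).$$

If $b\le J$, then $\delta=1$, and this is $O(\varepsilon^2nx)$. If $b>J$, then $J/(\delta b)\le\sqrt{J/b}$, and it is $O(R)$. If $x\to0$, then $b/J\to\infty$ and $\delta\to0$, and it is $\sim R$.

*Lower bound.* Since $R_b\ge R$, we may assume $x\ge1$. Fix $\gamma<1-\limsup\eta$.

For $p<2$, apply Lemma 4 at level $\lfloor j_b\rfloor$, with $\lfloor h/(2\lambda^2)\rfloor$ single indices spaced $b$ apart. This gives $R_b\ge ch\asymp\varepsilon^2nx$.

For $p\ge2$, take the largest $j$ with $2^{j(\alpha+1/2)}\lambda/\sqrt b\le C$. Use $k=\lfloor2^j/(2b)\rfloor$ alternate blocks at this level, with $v_i$ constant on its block. The prior is supported in $\Theta$, and $k\ge n/J^4$ for large $N$. Lemma 4 gives $R_b\ge ck\lambda^2\asymp\varepsilon^2nx$. ∎

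### Proof of the Corollary

Sufficiency is part of Theorem 1. For necessity, suppose that $x\ge c$ along a subsequence, so that $h\ge cR$. Let $q<\infty$, and fix a small $u>0$.

Take a nearly optimal sequence in (A.2) and multiply it by $(1-u^q)^{1/q}$. By the scaling property in Lemma 1, the sum $\sum_jR_j$ is still at least $(1-2u^q-o(1))R$.

Next, at one level $j$, raise $\rho_j$ to $uC2^{-js}$ if it is smaller. The sequence remains in $\mathcal A$. Choosing $j$ just below the crossing of the two terms in $H_j$ gives $H_j\ge u^{2/(2\alpha+1)}h/2$. Hence

$$V/R\ge1-2u^q+cu^{2/(2\alpha+1)}-o(1).$$

Because $q\ge1>2/(2\alpha+1)$, the limit inferior exceeds 1 for small $u$. For $q=\infty$ the same argument applies with no rescaling. ∎

### Proof of Theorem 3

On the event in Theorem 4(b), $\|\hat\theta_B\|_{p'}\le\|\theta_B\|_{p'}$ for every block and every $p'\ge1$. The blocks that meet $D(I)$ lie in $D^+(I)$. This proves (a).

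For (b), put $L=cJ\log^3J$. By Lemma 1(b) and (7), every library member $g$ satisfies

$$E\|\hat\theta_B-\theta_B\|^2\le(1+\delta)E\|g_B-\theta_B\|^2+8\min\{\|\theta_B\|^2,L\varepsilon^2\}+\varepsilon^2/N.$$

At most $2J$ blocks meet $D(I)$ without lying inside it. On these take $g=y'$. Their total risk is $O(\varepsilon^2J(b+L))=O(\varepsilon^2J^{\ell+1})$.

On the blocks inside $D(I)$ at level $j$, take the member given by Lemma 1(a) for the level-$j$ part of $D(I)$, with $\rho$ the $\ell_p$ norm of $\theta$ there. The corresponding product of balls lies in $\Theta(I)$. So the first terms sum to at most $(1+c\delta)R(I)+2J\varepsilon^2$.

We have $L^\alpha/b^{\bar s}\to0$ and $L/b\to0$. By Lemma 2, the second terms sum to

$$o(\varepsilon^2\bar n)+O(\varepsilon^2JL),\qquad \bar n=\min(n_I,N|I|),$$

uniformly in $I$. If $\bar n\le4$, this is absorbed in the remainder.

Otherwise take the largest $j<J$ with $2^j|I|\le n_I$. At this level $D(I)$ has at least $\bar n/4$ indices, and $\Theta(I)$ contains the cube $|\theta_{j,k}|\le\varepsilon/2$ on them. Hence $R(I)\ge c\varepsilon^2\bar n$, and (b) follows. ∎

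### Proof of Theorem 5

On each cell we diagonalize the form $\int(f^{(m)})^2$ in $L^2$. We use free boundary conditions for the upper bound and clamped conditions for the lower bound. In the free case, the null space consists of the polynomials of degree less than $m$.

In both cases, the $k$th positive eigenvalue on the unit interval is $\sim(\pi k)^{2m}$ (Naimark 1967). Write the positive eigenvalues on a cell as $(n\omega_k)^{2m}$. Since $K/n\to0$,

$$\frac Kn\sum_kF(\omega_k)\to\frac1\pi\int_0^\infty F(\omega)\,d\omega \tag{A.8}$$

for every continuous, compactly supported $F$ on $[0,\infty)$. We measure coefficients in units of $\varepsilon$. Every $f$ in the ball then satisfies $\sum_{\text{cells}}\sum_k\omega_k^{2m}\theta_k^2\le n$.

*Upper bound.* Fix $\Omega>0$ and $0<a<1$. Put

$$v_k=\omega_k/\Omega,\qquad h_k=(1-v_k^m)_+,\qquad w_k=(1-v_k^{2m})_+.$$

Only $d=O(n/K)$ of these weights are nonzero. Estimate the polynomial part on each cell by the data, at total cost $mK=o(n)$. For the rest, set $\hat\theta_k=h_ky_k$ if

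$$T=\sum_kw_ky_k^2>T_0=\frac1a\Big\{2\log\frac K\eta-\sum_k\log(1-aw_k)\Big\},$$

and set $\hat\theta=0$ otherwise. On a polynomial cell, $Ee^{aT/2}=\prod_k(1-aw_k)^{-1/2}$. Hence $P(T>T_0)\le\eta/K$, and the requirement is met.

On a given cell, write

$$D=\sum_kv_k^{2m}\theta_k^2,\qquad X=\sum_kw_k\theta_k^2,\qquad X_0=T_0-\sum_kw_k.$$

If $T>T_0$, the loss minus $D$ is at most

$$\sum_kh_k^2z_k^2-2\sum_kh_k(1-h_k)\theta_kz_k.$$

This variable has mean $\sum_kh_k^2$ and variance at most $2d+4D$.

If $T\le T_0$, the loss minus $D$ is at most $X$. Now $ET=X+\sum_kw_k$ and $\operatorname{var}T\le2d+4X$. Chebyshev's inequality therefore gives

$$(X-X_0)_+P(T\le T_0)\le4+\sqrt{2d+4X_0}.$$

Combining the two cases, the risk on the cell is at most

$$D+\max\Big\{\sum_kh_k^2,X_0\Big\}+\sqrt{2d+4D}+\sqrt{2d+4X_0}+4.$$

Sum over cells. The terms $D$ total at most $n\Omega^{-2m}$. By the Cauchy–Schwarz inequality, the last three terms total $O(\sqrt{Kn})=o(n)$. By (A.8),

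$$\frac Kn\sum_kh_k^2\to\frac{\Omega A_m}{\pi},\qquad \frac KnX_0\to\frac{2t+\Omega G(a)/\pi}{a}.$$

Optimizing over $a$ and $\Omega$ gives $\limsup R^K/(\varepsilon^2n)\le\Phi_m(t)$.

*Lower bound: the variational problem.* A *profile* is a continuous, compactly supported function $S\ge0$ on $[0,\infty)$. Its *cost* is $\pi^{-1}\int\omega^{2m}S$. We use profiles in two ways.

- Any profile may be used as an *ordinary* profile, with value $\pi^{-1}\int S/(1+S)$.
- A profile with $(2\pi)^{-1}\int\{S-\log(1+S)\}\le t$ may be used as a *hidden* profile, with value $\pi^{-1}\int S$.

Let $\Psi(u)$ be the supremum of the average value over finite mixtures of profiles with average cost at most $u$. We claim that $\Psi(1)\ge\Phi_m(t)$, and may suppose it finite.

The function $\Psi$ is concave, nondecreasing, and unbounded. It therefore has a positive supergradient at 1, which we write as $\Omega^{-2m}$. Then

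$$\Psi(1)\ge\Omega^{-2m}+\sup\{\text{value}-\Omega^{-2m}\cdot\text{cost}\},$$

where the supremum is over single profiles of either kind.

Truncations of the ordinary profile $((\Omega/\omega)^m-1)_+$ show that the supremum is at least

$$\frac\Omega\pi\int_0^1(1-v^m)^2dv=\frac{\Omega A_m}{\pi}.$$

Next take $S=aw/(1-aw)$ on $[0,\Omega]$, where $w=w(\omega/\Omega)$. As $a$ increases from 0 to 1, the quantity $(2\pi)^{-1}\int\{S-\log(1+S)\}$ increases continuously from 0 to $\infty$. Choose $a$ to make it equal to $t$. Since $aSw=S-aw$, this hidden profile has

$$\text{value}-\Omega^{-2m}\cdot\text{cost}=\frac1\pi\int Sw=\frac{2t+\Omega G(a)/\pi}{a}\ge U(\Omega,t).$$

This proves the claim.

*Lower bound: the prior.* Take any finite mixture of cost at most 1, and multiply its profiles by $1-\gamma$. This makes the cost constraint and the constraints on hidden profiles strict. It retains at least a fraction $1-\gamma$ of the value.

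Assign profiles to cells in the proportions of the mixture. On a cell with profile $S$, let the clamped coefficients be independent $N(0,S(\omega_k))$. Then, independently, set $f=0$ on each hidden cell with probability $\gamma$. The clamped conditions give $f\in W_2^m[0,1]$. By (A.8) and the law of large numbers, $f$ lies in the ball with probability tending to 1.

On ordinary cells the posterior is Gaussian, with variances $S/(1+S)$. By Anderson's inequality and the law of large numbers, the loss there is at least $n$ times their share of the value, less $o_P(n)$.

On an occupied hidden cell, $\log\Lambda$ has variance $O(\log K)$ and mean

$$\frac12\sum_k\{S(\omega_k)-\log(1+S(\omega_k))\}.$$

By (A.8), this mean is eventually at most $(1-2\gamma')\log K$ for some $\gamma'>0$. Apply Lemma 3 with $M=K^{1-\gamma'}$ and $u=K^{1-\gamma'/2}$. It shows that the estimate is a polynomial on all but $o_P(K)$ hidden cells.

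The energy of a cell has second moment $O((n/K)^2)$. By the Cauchy–Schwarz inequality, the exceptional cells therefore carry energy $o_P(n)$. The projections of $f$ on the polynomials have expected total energy at most $mK\max S=o(n)$. So the loss on hidden cells is at least $(1-\gamma)n$ times their share of the value, less $o_P(n)$.

These bounds hold in probability, and hence also on the event that $f$ is in the ball. Letting $\gamma\to0$ and optimizing over mixtures gives

$$\liminf R^K/(\varepsilon^2n)\ge\Psi(1)\ge\Phi_m(t).$$

*The critical value.* The function $\Omega^{-2m}+\Omega A_m/\pi$ tends to infinity at both ends of $(0,\infty)$. Its unique minimizer $\Omega_0$ satisfies $\Omega_0^{2m+1}=2m\pi/A_m$, and its minimum is

$$\frac{\Omega_0m}{\pi(m+1)}=P_m.$$

The function $U$ is concave in $\Omega$, hence continuous. So $\Phi_m(t)\ge P_m$, with equality exactly when $U(\Omega_0,t)\le\Omega_0A_m/\pi$. Since $G$ is continuous on $[0,1]$, this condition is

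$$t\le\frac{\Omega_0}{2\pi}\max_{0\le a\le1}\{aA_m-G(a)\}=\Gamma_mP_m.\qquad ∎$$

## REFERENCES

Bogdan, M., van den Berg, E., Sabatti, C., Su, W., and Candès, E. J. (2015), "SLOPE—Adaptive Variable Selection via Convex Optimization," *The Annals of Applied Statistics*, 9, 1103–1140.

Cai, T. T. (1999), "Adaptive Wavelet Estimation: A Block Thresholding and Oracle Inequality Approach," *The Annals of Statistics*, 27, 898–924.

——— (2008), "On Information Pooling, Adaptability and Superefficiency in Nonparametric Function Estimation," *Journal of Multivariate Analysis*, 99, 421–436.

Cai, T. T., and Low, M. G. (2005), "Nonparametric Estimation Over Shrinking Neighborhoods: Superefficiency and Adaptation," *The Annals of Statistics*, 33, 184–213.

Davies, P. L., and Kovac, A. (2001), "Local Extremes, Runs, Strings and Multiresolution," *The Annals of Statistics*, 29, 1–65.

Donoho, D. L. (1995), "De-Noising by Soft-Thresholding," *IEEE Transactions on Information Theory*, 41, 613–627.

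Donoho, D. L., and Johnstone, I. M. (1994), "Ideal Spatial Adaptation by Wavelet Shrinkage," *Biometrika*, 81, 425–455.

——— (1995), "Adapting to Unknown Smoothness via Wavelet Shrinkage," *Journal of the American Statistical Association*, 90, 1200–1224.

——— (1998), "Minimax Estimation via Wavelet Shrinkage," *The Annals of Statistics*, 26, 879–921.

Fan, J. (1996), "Test of Significance Based on Wavelet Thresholding and Neyman's Truncation," *Journal of the American Statistical Association*, 91, 674–688.

Hall, P., Kerkyacharian, G., and Picard, D. (1998), "Block Threshold Rules for Curve Estimation Using Kernel and Wavelet Methods," *The Annals of Statistics*, 26, 922–942.

Haltmeier, M., Li, H., and Munk, A. (2021), "A Variational View on Statistical Multiscale Estimation," arXiv:2106.05828.

Ingster, Yu. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

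Naimark, M. A. (1967), *Linear Differential Operators, Part I*, New York: Ungar.

Nemirovski, A. (2000), "Topics in Non-Parametric Statistics," in *Lectures on Probability Theory and Statistics (Saint-Flour 1998)*, Lecture Notes in Mathematics 1738, Berlin: Springer.

Pinsker, M. S. (1980), "Optimal Filtering of Square-Integrable Signals in Gaussian Noise," *Problems of Information Transmission*, 16, 120–133.

Song, Q., and Cheng, G. (2023), "Optimal False Discovery Control of Minimax Estimators," *Bernoulli*, 29, 1959–1982.

Zhang, C.-H. (2005), "General Empirical Bayes Wavelet Methods and Exactly Adaptive Minimax Estimation," *The Annals of Statistics*, 33, 54–100.
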